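# The Exponent of Multi-Stage Mixed-Integer Linear Programming, and Why Convex Objectives Have None

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brand, Koutecký, Lassota and Ordyniak solve 2-stage stochastic mixed-integer linear programs with fractional data in time $g(r,s,\|E\|_\infty)\,n^r$, where $r$ is the number of global variables. We extend this to any number $\tau$ of stages and determine the exponent. If a block of stage $j$ has $c_j$ continuous variables and $c_1\ge1$, the exponent is $c_1(c_2+1)\cdots(c_{\tau-1}+1)$, up to logarithmic factors. Integer variables do not enter it. For every such shape, including the 2-stage one, a smaller exponent would give an exponential speed-up for CNF-SAT with clauses of unbounded width. For primal treedepth $d\ge4$, the exponent is $2^{d-3}$.

Separable convex objectives behave differently. They make the problem NP-hard already with two stages, one global variable and three variables per block.

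## 1 Introduction

A *mixed-integer program* asks for

$$\min f(\mathbf x):\quad E\mathbf x=\mathbf b,\quad \mathbf l\le \mathbf x\le \mathbf u,\quad \mathbf x\in\mathbb Z^{n_{\mathbb Z}}\times\mathbb R^{n_{\mathbb R}}, \tag{MIP}$$

where $E$ is an integer matrix and $f$ is separable convex. We write (MILP$_{\mathbb R}$) for the case where $f(\mathbf x)=\mathbf w\mathbf x$ is linear and $\mathbf b,\mathbf l,\mathbf u$ may be fractional.

We study *multi-stage stochastic* matrices. Their variables are distributed over the nodes of a rooted tree with $\tau$ levels, and each row involves only the variables on one root–leaf path. We use three parameters:

- $n$ is the number of leaves;
- $d\ge\tau$ bounds the number of variables on a root–leaf path;
- $c_j$ bounds the number of continuous variables of a node on level $j$.

For $\tau=2$, these are the 2-stage stochastic matrices, with $r$ global variables and $n$ blocks of $s$ variables each.

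The pure integer problem is fixed-parameter tractable in $d$ and $\|E\|_\infty$ [13], and for linear objectives it can be solved in near-linear time [3]. Recent work on integer programs admits large entries in the global columns [4, 8, 15] and 4-block matrices [11, 12].

Less is known about the mixed case. Linear objectives with integral $\mathbf b,\mathbf l,\mathbf u$ remain fixed-parameter tractable [2]. For fractional data, the main algorithmic result of Brand, Koutecký, Lassota and Ordyniak [1] solves 2-stage (MILP$_{\mathbb R}$) in time $g(r,s,\|E\|_\infty)\,n^r$. They also prove that 2-stage (MILP$_{\mathbb R}$) and (MIP) are W[1]-hard. They expect their algorithm to extend to more stages, but give neither a proof nor an exponent.

Later work on mixed programs concerns other classes. Jansen, Ohnesorge and Schumacher [10] treat programs in which few rows contain integer variables. Del Pia [6] solves 2-stage programs with quadratic objectives in polynomial time, provided that the blocks are purely continuous. To our knowledge, the bound of [1] has not been improved.

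### 1.1 Our Contributions

**Linear objectives.** For $c_1\ge1$, define

$$e:=c_1\prod_{j=2}^{\tau-1}(c_j+1).$$

In general, we first discard the initial levels with $c_j=0$, and we put $e:=1$ if $c_1=\dots=c_{\tau-1}=0$.

**Theorem 1.** *There is a computable function $g$ such that $\tau$-stage stochastic (MILP$_{\mathbb R}$) can be solved in time*

$$g(d,\|E\|_\infty)\cdot n^{e}\log^2 n$$

*if $e\ge2$, and in time $g(d,\|E\|_\infty)\cdot n\log^{O(2^d)}n$ if $e=1$. For $\tau=2$ and $c_1\ge2$, the time is $g(d,\|E\|_\infty)\cdot n^{c_1}$.*

For two stages, this replaces $r$ by the number of *continuous* global variables. The algorithm of [1] lists candidate values of the global variables and solves all $n$ blocks for each candidate. Repeating this on every level would add the cost of evaluating a candidate to the exponent. We instead compute value functions along entire lines, which evaluates many candidates at once.

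W[1]-hardness does not say which exponent is needed. Our second result does so for every shape.

**Theorem 2.** *Fix $\tau\ge2$ and $c_1,\dots,c_{\tau-1}$ with $c_1\ge1$ and $e\ge2$. There is a $d$ for which the following holds. Suppose that (MILP$_{\mathbb R}$) with these parameters and $\|E\|_\infty=1$ can be solved in time $O(n^{e-\varepsilon})$ for some $\varepsilon>0$. Then, for some $\varepsilon'>0$, CNF-SAT with $N$ variables and $m\ge2$ clauses of arbitrary width can be decided in time*

*(a) $2^{(1-\varepsilon')N}m^{O(1)}$ if $\tau\ge3$, even if the algorithm only decides feasibility;*

*(b) $2^{(1-\varepsilon')N}m^{O(\log N)}$ if $\tau=2$.*

Arbitrary width matters, because ETH and the fixed-width form of SETH were refuted in 2026. The hypothesis that no algorithm as in (a) exists goes back to Cygan et al. [5]. It is now called *Weak SETH* and remains open [14, 16]. Conclusion (b) would be an exponential speed-up for all formulas with $2^{o(N/\log N)}$ clauses, in particular for all formulas of polynomial size. Excluding it is a somewhat stronger assumption than Weak SETH.

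The bounds also meet when expressed in terms of treedepth.

**Corollary 1.** *For $d\ge4$, (MILP$_{\mathbb R}$) with $n$ variables and primal treedepth $d$ can be solved in time $g(d,\|E\|_\infty)\,n^{2^{d-3}}\log^2n$. Under Weak SETH, time $O(n^{2^{d-3}-\varepsilon})$ is impossible for every $d\ge4$ and $\varepsilon>0$, even if $\|E\|_\infty=1$.*

**Convex objectives.** In [1], the hardness of 2-stage (MIP) is inherited from (MILP$_{\mathbb R}$). This leaves room for a polynomial algorithm when the block dimensions are fixed. We rule one out, and so separate the two problems.

**Theorem 3.** *2-stage stochastic (MIP) is NP-hard for $r=1$ and $s=3$, even if all entries of $E,\mathbf b,\mathbf l,\mathbf u$ lie in $\{0,\pm1\}$ and the summands of $f$ can be evaluated exactly in polynomial time. If the summands are given by value and subgradient oracles, every deterministic algorithm needs at least $2^n/3$ queries.*

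### 1.2 Organization

Sect. 2 collects notation and known tools. Sect. 3 develops the algorithm. Sect. 4 proves the matching lower bounds and Corollary 1. Sect. 5 treats convex objectives.

## 2 Preliminaries

Vectors are written in boldface, and $[n]=\{1,\dots,n\}$. Logarithms are binary, and $n\ge2$. All data are rational, and, as in [1], the bounds $\mathbf l,\mathbf u$ are finite. Our upper bounds count arithmetic operations, including comparisons and rounding.

The tree is part of the input. Its root is on level $1$ and all its leaves are on level $\tau$. We assign each row to a leaf whose path contains its support. By Gaussian elimination, we may assume that each leaf has at most $d$ rows. We write $n_v$ for the number of leaves in the subtree of $v$, and put

$$e_j:=\prod_{i=j}^{\tau-1}(c_i+1).$$

Thus $e_\tau=1$, and $e=c_1e_2$ if $c_1\ge1$.

The *primal treedepth* of $E$ is the least number of levels of a rooted forest on the columns such that the support of each row lies on a root–leaf path. For a multi-stage matrix it is at most $d$.

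**Proposition 1** ([3, Lemmas 3.1 and 3.3]). *Consider $\min\{\mathbf w\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\}$ with integer data, $M$ rows and primal treedepth at most $d$.*

*(i) If it has an integer solution, then every optimal fractional solution has an optimal integer solution within $\ell_\infty$-distance $\rho(d,\|A\|_\infty)$, for a computable function $\rho$.*

*(ii) An optimal fractional solution, if there is one, can be found in time $M\log^{O(2^d)}M$, up to a factor depending on $d$.*

A function $\mathbb R\to\mathbb R\cup\{\infty\}$ is *polygonal of size $M$* if fewer than $M$ breakpoints cut $\mathbb R$ into open intervals on each of which it is affine or identically $\infty$. We store the sorted breakpoints, the values at them, and the pieces between them. Let $\alpha$ be the inverse Ackermann function. The bound on lower envelopes of line segments reads as follows.

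**Proposition 2** (Hart and Sharir [9]). *The pointwise minimum of polygonal functions of total size $M$ has size $O(M\alpha(M))$.*

The sum and the minimum of two polygonal functions can be computed in linear time by merging. Now take any number of them, of total size $M$, and merge along a balanced binary tree. This gives their sum, of size at most $M$, in time $O(M\log M)$. It gives their minimum in time $O(M\alpha(M)\log M)$.

## 3 Upper Bounds for the Multi-Stage Stochastic Case

In this section, $O(\cdot)$ hides computable functions of $d$ and $\|E\|_\infty$. We first confine each integer variable to $O(1)$ values. We then describe the value functions of subtrees and show how to compute with them.

### 3.1 Proximity

In the terminology of [1], the next proof constructs a one-fat decomposition. A small gadget lets us obtain it from proximity for integer data.

**Lemma 1.** *Let $\mathbf x^*$ be an optimum of the continuous relaxation of a feasible instance of (MILP$_{\mathbb R}$). Then some mixed optimum is at $\ell_\infty$-distance $O(1)$ from $\mathbf x^*$.*

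*Proof.* Let $\bar{\mathbf x}$ be a mixed optimum and put $\mathbf v:=\bar{\mathbf x}-\mathbf x^*$. After negating variables, we may assume $\mathbf v\ge\mathbf 0$. Consider the following system in non-negative variables $\mathbf g,\mathbf p,\mathbf s,\mathbf t$, with objective zero:

$$E\mathbf g=\mathbf 0,\qquad g_i+2p_i+s_i=\lfloor v_i\rfloor+2,\qquad 2p_i-t_i=1\qquad\text{for all } i.$$

Its primal treedepth is at most $d+3$, since we can hang a path $p_i,s_i,t_i$ below each $g_i$. It has an integer solution with $\mathbf g=\mathbf 0$ and all $p_i=1$. It also has a fractional solution with $\mathbf g=\mathbf v$ and all $p_i=1/2$.

Proposition 1(i) therefore gives an integer solution with $\|\mathbf v-\mathbf g\|_\infty=O(1)$. Integrality forces $p_i\ge1$, and so $\mathbf 0\le\mathbf g\le\mathbf v$.

Both $\mathbf x^*+\mathbf g$ and $\bar{\mathbf x}-\mathbf g$ lie coordinatewise between $\mathbf x^*$ and $\bar{\mathbf x}$. The first is feasible for the relaxation, so $\mathbf w\mathbf g\ge0$. The second is mixed feasible, and hence optimal. Its distance from $\mathbf x^*$ is $\|\mathbf v-\mathbf g\|_\infty$. ∎

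To solve the relaxation, shift by $\mathbf l$, add one slack variable per upper bound, and clear denominators. This raises the treedepth by at most one, so Proposition 1(ii) applies. If the relaxation is infeasible, we stop. Otherwise we tighten the bounds using Lemma 1.

From now on, **every integer variable has $O(1)$ possible values.** By adding variables fixed to zero, we also assume that each node on level $j$ has exactly $c_j$ continuous variables.

### 3.2 The Structure of Value Functions

Value functions of mixed programs are neither convex nor continuous. We keep track only of the hyperplanes across which they may fail to be concave.

**Definition 1.** A finite set $H$ of affine functions on $\mathbb R^k$ *controls* $\varphi:\mathbb R^k\to\mathbb R\cup\{\infty\}$ if

$$\varphi(\theta\mathbf p+(1-\theta)\mathbf q)\ge\theta\varphi(\mathbf p)+(1-\theta)\varphi(\mathbf q)$$

whenever $0<\theta<1$ and $h(\mathbf p)h(\mathbf q)\ge0$ for all $h\in H$.

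The following facts are immediate from the definition.

- Every set $H$ controls every affine function.
- If $h\in H$, then $H$ controls the function that is $0$ on $\{h\ge0\}$ and $\infty$ elsewhere. The same holds for $\{h\le0\}$ and $\{h=0\}$.
- The functions controlled by $H$ are closed under finite sums and finite minima.
- If $H$ controls $\varphi$ and $\sigma$ is an affine map, then $\{h\circ\sigma:h\in H\}$ controls $\varphi\circ\sigma$. So does every finite superset.

Let $G$ be a set of affine functions of $(\mathbf y,\mathbf y')\in\mathbb R^k\times\mathbb R^c$. A *basis* of $G$ is a set $B$ of $c$ members whose gradients with respect to $\mathbf y'$ are linearly independent. For each $\mathbf y$, there is a unique point $\sigma_B(\mathbf y)=(\mathbf y,\mathbf y')$ at which all members of $B$ vanish. The map $\sigma_B$ is affine. If $c=0$, the only basis is empty and $\sigma_B$ is the identity.

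The next lemma is a parametric form of the fact, also used in [1], that an optimum is attained at a vertex.

**Lemma 2.** *Let $G$ control $\psi(\mathbf y,\mathbf y')$. Suppose that $\psi=\infty$ unless $\mathbf l'\le\mathbf y'\le\mathbf u'$, and that $G$ contains all functions $y'_i-l'_i$ and $y'_i-u'_i$. Then*

$$\varphi(\mathbf y):=\inf_{\mathbf y'}\psi(\mathbf y,\mathbf y')=\min_{B\text{ basis of }G}\psi(\sigma_B(\mathbf y)).$$

*Moreover, $\varphi$ is controlled by the at most $|G|^{c+1}$ functions $h\circ\sigma_B$, where $h\in G$ and $B$ is a basis.*

*Proof.* Fix a point $(\mathbf y,\mathbf y')$ at which $\psi$ is finite. Let $I\subseteq G$ consist of the functions vanishing there. If $I$ contains a basis $B$, the point is $\sigma_B(\mathbf y)$.

Otherwise, choose $\boldsymbol\delta\ne\mathbf 0$ orthogonal to the $\mathbf y'$-gradients of all members of $I$. Pick $i$ with $\delta_i\ne0$. Neither bound on $y'_i$ belongs to $I$, so $l'_i<y'_i<u'_i$. We can thus move $\mathbf y'$ in each of the directions $\pm\boldsymbol\delta$ until some member of $G\setminus I$ first vanishes. Call the two resulting points $\mathbf p$ and $\mathbf q$.

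No member of $G$ has strictly opposite signs at $\mathbf p$ and $\mathbf q$. Since $G$ controls $\psi$, one of the two points has value at most $\psi(\mathbf y,\mathbf y')$. All of $I$ vanishes at that point, and so does a function whose gradient is not orthogonal to $\boldsymbol\delta$. Hence the rank of the gradients of the vanishing functions has increased. After at most $c$ such steps we reach some $\sigma_B(\mathbf y)$ without increasing $\psi$.

This proves the formula. The last assertion follows from it, by closure under affine substitutions and minima. ∎

For a node $v$, let $\mathbf z_v$ and $\mathbf y_v$ be its integer and continuous variables. Let $\mathbf z$ and $\mathbf y$ be those of its proper ancestors. Integer variables always range over the values within their bounds.

Define $\varphi_v(\mathbf z;\mathbf y)$ as the least cost of the variables in the subtree of $v$, subject to their bounds and to the rows assigned to that subtree. It is $\infty$ if these constraints cannot be met. Define $\psi_v(\mathbf z,\mathbf z_v;\mathbf y,\mathbf y_v)$ in the same way, but with the variables of $v$ also fixed. Then

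$$\psi_v=\kappa_v+\sum_{u\text{ child of }v}\varphi_u. \tag{1}$$

Here $\kappa_v$ is the linear cost of the variables of $v$ if their bounds hold and, in case $v$ is a leaf, its rows hold. Otherwise $\kappa_v=\infty$.

We define sets $G_v$ and $H_v$ from the leaves upwards. The set $G_v$ consists of:

- the functions expressing the bounds on $\mathbf y_v$;
- if $v$ is a leaf, the left side minus the right side of each of its rows, once for every choice of the integer variables on its path;
- if $v$ is not a leaf, all members of $H_u$ for all children $u$.

The set $H_v$ consists of all $h\circ\sigma_B$, where $h\in G_v$ and $B$ is a basis of $G_v$ with respect to $\mathbf y_v$.

**Lemma 3.** *For all values of the integer variables, $G_v$ controls $\psi_v$, the set $H_v$ controls $\varphi_v$, and*

$$\varphi_v(\mathbf z;\mathbf y)=\min_{\mathbf z_v}\ \min_{B\text{ basis of }G_v}\psi_v(\mathbf z,\mathbf z_v;\sigma_B(\mathbf y)). \tag{2}$$

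*For a leaf, both sets have size $O(1)$. For $v$ on level $j<\tau$, we have $|G_v|=O(n_v^{e_{j+1}})$ and $|H_v|=O(n_v^{e_j})$.*

*Proof.* We use induction from the leaves. By (1) and closure under sums, $G_v$ controls $\psi_v$. Apply Lemma 2 for each $\mathbf z_v$ and take the minimum. This gives (2) and shows that $H_v$ controls $\varphi_v$.

A leaf has $O(1)$ rows, and the integer variables on its path have $O(1)$ joint values. For an inner node, $|G_v|=O(\sum_u n_u^{e_{j+1}})=O(n_v^{e_{j+1}})$. Finally, $|H_v|\le|G_v|^{c_j+1}$ and $(c_j+1)e_{j+1}=e_j$. ∎

We never need $H_v$ for the root. All the other sets can be listed in total time $O(n^{e_2})$.

### 3.3 Computing Value Functions along Lines

If $\mathbf y$ moves along a line, so does $\sigma_B(\mathbf y)$. Hence (1) and (2) give a recursion on functions of one variable.

**Lemma 4.** *Let $v$ be on level $j\ge2$. Fix $\mathbf z$ and an affine map $t\mapsto\boldsymbol\lambda(t)$ from $\mathbb R$ to the space of $\mathbf y$. Then $t\mapsto\varphi_v(\mathbf z;\boldsymbol\lambda(t))$ is polygonal of size $O(n_v^{e_j}\alpha(n)^{\tau-j})$. It can be computed in time $O(n_v^{e_j}\alpha(n)^{\tau-j}\log n)$.*

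*Proof.* For a leaf, (2) is a minimum of $O(1)$ functions, each affine on an interval and $\infty$ outside it. This takes time $O(1)$.

Let $j<\tau$. Fix $\mathbf z_v$ and $B$, and apply the induction hypothesis to each child with the map $\sigma_B\circ\boldsymbol\lambda$. Summing as in (1) gives the corresponding term of (2). It has size $O(n_v^{e_{j+1}}\alpha(n)^{\tau-j-1})$, and the time to compute it is larger by a factor $O(\log n)$.

By Lemma 3, there are $O(n_v^{c_je_{j+1}})$ pairs $(\mathbf z_v,B)$. So the terms of (2) have total size $M=O(n_v^{e_j}\alpha(n)^{\tau-j-1})$. Since $M$ is polynomial in $n$, we have $\alpha(M)=O(\alpha(n))$ and $\log M=O(\log n)$. Taking the minimum as in Sect. 2 completes the induction. ∎

**Lemma 5.** *If $\tau\ge2$ and $c_1\ge1$, we can find optimal values of the root variables, or detect infeasibility, in time $O(n^e\log^2n)$. If $\tau=2$ and $c_1\ge2$, time $O(n^{c_1})$ suffices.*

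*Proof.* Let $v$ be the root, and try all $O(1)$ values of $\mathbf z_v$. By Lemma 2, $\psi_v$ attains its minimum at the common zero of a basis of $G_v$. This point lies on a line cut out by $c_1-1$ members of $G_v$ with independent gradients. For $c_1=1$, the line is the whole space. There are $O(n^{(c_1-1)e_2})$ such lines.

On each line, we compute $\psi_v$ by (1) and Lemma 4 in time $O(n^{e_2}\alpha(n)^{\tau-2}\log n)$. We then inspect every breakpoint and one interior point of every piece. This finds the minimum, because a piece that attains it in its interior is constant. As $\alpha(n)^{\tau-2}=O(\log n)$, the first bound follows.

Now let $\tau=2$ and $c_1\ge2$. By (2), each $\varphi_u$ is the minimum of $O(1)$ affine functions, each restricted to a polyhedron defined by members of $H_u$. Let $L$ consist of $G_v$ and, for each leaf $u$, the pairwise differences of these affine functions. Then $|L|=O(n)$. On any line, each summand of (1) changes its piece only where the line crosses the zero set of one of $O(1)$ associated members of $L$.

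Given these crossings in sorted order, we can sweep the line in time $O(n)$. To do so, we maintain the sum of the finite summands and the number of infinite ones.

It remains to obtain the sorted orders. Each of our lines lies in one of $O(n^{c_1-2})$ planes cut out by $c_1-2$ members of $G_v$. Within such a plane, $L$ defines $O(n)$ lines. We merge coincident lines and construct their arrangement in time $O(n^2)$ [7]. This gives the order of the crossings on all of them. The total time is $O(n^{c_1})$. ∎

*Proof of Theorem 1.* The preprocessing of Sect. 3.1 takes time $O(n\log^{O(2^d)}n)$, which is $O(n^2)$. We then recurse on the tree.

A single leaf is solved in time $O(1)$ by (2). If the root is an inner node with $c_1=0$, we try all $O(1)$ values of its variables. If $c_1\ge1$, we fix optimal values by Lemma 5. In both cases, moving the root variables to the right-hand side leaves one independent instance per child.

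These instances have exponent at most $e$. Indeed, their exponent is $e$ if $c_1=0$, and at most $e_2\le e$ otherwise. Each node is visited $O(1)$ times, and $\sum_v n_v^e\le n^e$ on every level. The claimed bounds follow. ∎

## 4 Matching Lower Bounds

We reduce from the following problem.

> CNF-SAT
>
> **Input:** A CNF formula with $N$ variables and $m\ge2$ clauses.
>
> **Goal:** Decide whether the formula is satisfiable.

In this section, $O(\cdot)$ hides dependence on $\tau$, the $c_j$ and $\varepsilon$. Inequalities are turned into equations by private, bounded slack variables. The programs we build have only binary integer variables, and their numbers have $O(\log n)$ bits.

### 4.1 Two Tools

The first tool is Schuler's width reduction [17]. We include a proof of the form we need.

**Lemma 6.** *Let $\delta>0$ and $k=\lceil\log(m+1)/\delta\rceil$. In time $2^{\delta N}\operatorname{poly}(N,m)$ we can compute at most $2^{\delta N}$ formulas such that the input is satisfiable if and only if one of them is. Each has at most $N$ variables and $m$ clauses, and each clause has between $1$ and $k$ literals.*

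*Proof.* We may assume that no clause contains a variable twice. Take the first clause with more than $k$ literals, and branch. Either shorten it to its first $k$ literals, or set these literals to false and simplify. Repeat until no long clause remains, and discard formulas with an empty clause.

The second option removes $k$ variables, so it is taken at most $N/k$ times on any branch. A branch is determined by the list of clauses at which it was taken. Hence there are at most $(m+1)^{N/k}\le2^{\delta N}$ branches. ∎

The second tool tests membership in a sumset. It needs as many leaves as the summands have elements in total.

**Lemma 7.** *Let $2\le j\le\tau$, and let $\ell$ be a linear form with coefficients in $\{0,\pm1\}$ in the variables on a path from the root to level $j-1$. Let $S_1,\dots,S_{e_j}$ be finite non-empty sets of non-negative rationals with $S:=S_1+\dots+S_{e_j}\subseteq[0,1]$.*

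*Then we can attach subtrees to the end of the path that are feasible exactly when $\ell\in S$. They have $\sum_i|S_i|$ leaves and coefficients in $\{0,\pm1\}$. Each leaf has one row and at most two variables. Each inner node on level $i$ has $c_i$ continuous variables and no others. If $j<\tau$, there is only one subtree.*

*Proof.* First let $j=\tau$ and $S=\{s_1<\dots<s_t\}$. One leaf imposes $\ell=y$ with $y\in[s_1,s_t]$. For each $i<t$, another leaf with its own variables imposes

$$\ell=y+z,\qquad z\in\{0,1\},\qquad s_{i+1}-1\le y\le s_i.$$

For $\ell\in[0,1]$, this is feasible exactly when $\ell\notin(s_i,s_{i+1})$. Together, the leaves express $\ell\in S$.

For $j<\tau$, create a node with variables $y_1,\dots,y_{c_j}\in[0,1]$. Split the sets into $c_j+1$ groups of $e_{j+1}$ sets each. The sumset of each group lies in $[0,1]$. By induction, require $y_i$ to lie in the sumset of group $i$, and require $\ell-\sum_iy_i$ to lie in the sumset of the last group. ∎

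### 4.2 Three or More Stages

**Lemma 8.** *Let $\tau\ge3$. A formula as in Lemma 6 can be turned into a program of the given shape that is feasible exactly when the formula is satisfiable. It has $\|E\|_\infty=1$, $d=O(1)$ and $n=O(m2^k2^{N/e})$. If all $c_j$ with $j<\tau$ equal $1$, its primal treedepth is at most $\tau+1$.*

*Proof.* *Transformation:* Put $c=c_1$ and $L=\lceil N/c\rceil$. After adding dummy variables, split the Boolean variables into $c$ parts of size $L$. The *code* of an assignment $\boldsymbol\xi\in\{0,1\}^L$ to part $i$ is

$$\frac1c\Big(i-1+\sum_{t=1}^L\xi_t2^{-t}\Big)\in[0,1).$$

The code determines both $i$ and $\boldsymbol\xi$.

Suppose that membership in a non-empty set $S$ of codes depends only on $i$ and on the bits in some $K\subseteq[L]$ with $|K|\le k$. We claim that $S$ is a sum of $e_2$ sets of size at most

$$c\,2^k\,2^{\lceil L/e_2\rceil}=O(2^k2^{N/e}).$$

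To see this, split $[L]\setminus K$ evenly into $e_2$ classes. For each class, take the set of all subset sums of its numbers $2^{-t}/c$. Then replace the first of these sets by its sum with the set of permitted values of $(i-1+\sum_{t\in K}\xi_t2^{-t})/c$. This proves the claim, so Lemma 7 with $j=2$ tests membership in $S$.

The root has continuous variables $x_1,\dots,x_c\in[0,1]$. For each $i$, one test forces $x_i$ to be a code of part $i$.

For a clause $C$, let $S_C$ be the set of codes, over all parts, of assignments that satisfy a literal of $C$. This set has the form above. We want to require that $x_i\in S_C$ for some $i$. If $c=1$, this is a single test.

If $c>1$, build the test for $x\in S_C$ with a placeholder $x$. Since $\tau\ge3$, it has a single top node on level $2$. Give this node binary variables $\zeta_1,\dots,\zeta_c$ with $\sum_i\zeta_i=1$. In each leaf of the test, replace $x$ by a private variable $x'\in[0,1]$ subject to

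$$-(1-\zeta_i)\le x'-x_i\le1-\zeta_i\qquad\text{for all }i\in[c].$$

*Correctness:* All copies $x'$ in the test for $C$ equal the one $x_i$ with $\zeta_i=1$. So this subtree is feasible exactly when the assignment encoded at the root satisfies $C$.

There are at most $m+c$ tests, each with $O(2^k2^{N/e})$ leaves. We have added no continuous variables to the inner nodes of Lemma 7. If all $c_j=1$, then $c=1$ and no selectors are used, so a root–leaf path carries at most $(\tau-1)+2$ variables. ∎

### 4.3 Two Stages

With two stages, there is no node to hold the selectors of a clause. Instead, we read off a clause from a single linear form in the global variables. This form has large coefficients, so it cannot appear in $E$. We move it into the objective.

**Lemma 9.** *Let $r\ge2$, and let $N$ be sufficiently large. A formula as in Lemma 6 can be turned into a 2-stage program whose optimum, plus a known constant, is the least number of violated clauses. It has $r$ continuous global variables, $s\le3r+1$, $\|E\|_\infty=1$ and*

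$$n\le m\,N^{O(k)}\,2^{N/r+o(N)}.$$

*Proof.* *Encoding:* We use the standard encoding of assignments by residues. Split the Boolean variables into $r$ parts of size at most $L=\lceil N/r\rceil$. Put $b=\lceil2\log N\rceil$, and split each part into at most $\lceil L/b\rceil$ groups of at most $b$ variables. Give each group its own prime in $[2^b,2^{b+1}]$. There are enough such primes, by the prime number theorem. Put

$$P:=2^{(b+1)\lceil L/b\rceil}=2^{N/r+o(N)}.$$

A vector $\mathbf X\in\{0,\dots,P\}^r$ encodes an assignment as follows: a group of part $i$ with prime $p$ receives the lowest bits of $X_i\bmod p$. By the Chinese remainder theorem, every assignment occurs. The global variables are $\mathbf x=\mathbf X/P$. We restrict each of them to $\{0,1/P,\dots,1\}$ by Lemma 7.

*One linear form per clause:* Fix a clause. Let $q_i$ be the product of the primes of those groups of part $i$ that the clause touches. Put $q=\prod_iq_i\le N^{O(k)}$ and $a_i=q/q_i$. Then

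$$\mathbf a\mathbf X\equiv a_iX_i\pmod{q_i},$$

and $a_i$ is coprime to $q_i$. So $\mathbf a\mathbf X$ determines each $X_i\bmod q_i$, and thus all variables of the clause. Hence there is an easily computed function $\chi:\mathbb Z\to\{0,1\}$ with $\chi(\mathbf a\mathbf X)=1$ exactly when the clause is violated.

*Splitting the penalty:* We have the identity

$$\chi(\mathbf a\mathbf X)=\big[\chi(\mathbf a\mathbf X)-(\mathbf a\mathbf X)^2\big]+\sum_{i<i'}a_ia_{i'}(X_i+X_{i'})^2+\sum_ia_i\Big(a_i-\sum_{i'\ne i}a_{i'}\Big)X_i^2. \tag{3}$$

Each term on the right has the form $F(\mathbf a'\mathbf X)$ for a non-negative integer vector $\mathbf a'$. For integers $0\le t\le R:=P\|\mathbf a'\|_1$,

$$F(t)=F(0)+(F(1)-F(0))\,t+\sum_{j=1}^{R-1}\gamma_j\max\{0,t-j\},$$

where $\gamma_j=F(j+1)-2F(j)+F(j-1)$.

For the bracketed term of (3), every $\gamma_j$ is at most $0$, because the second differences of $\chi$ are at most $2$. For all other terms, $\mathbf a'$ is a $0/1$ vector with at most two ones.

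*The blocks:* We record the constant terms and put the linear terms into the cost of the global variables. For each term $\gamma\max\{0,\mathbf a'\mathbf X-j\}$ we create one block.

- If $\gamma>0$, then $\mathbf a'$ is a $0/1$ vector. Take $y,y'\in[0,2]$ with $\mathbf a'\mathbf x-y+y'=j/P$ and cost $\gamma Py$.
- If $\gamma\le0$, take a binary $z$ and $y_1,\dots,y_r\in[0,1]$ with $y_i\le x_i$ and $y_i\le z$. The cost is $\gamma(P\mathbf a'\mathbf y-jz)$. Its minimum is $0$ for $z=0$ and $\gamma(\mathbf a'\mathbf X-j)$ for $z=1$.

*Correctness:* In both cases the block is feasible for all $\mathbf x\in[0,1]^r$, and its least cost is $\gamma\max\{0,\mathbf a'\mathbf X-j\}$. By (3), the least total cost for a given $\mathbf X$, plus the recorded constant, counts the violated clauses. All constraint coefficients lie in $\{0,\pm1\}$. A block has at most $3r+1$ variables including slacks, and each clause contributes $O(qP)$ blocks. ∎

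*Proof of Theorem 2.* We may assume $\varepsilon\le1$, so that $e-\varepsilon\ge1$. Apply Lemma 6 with $\delta=\varepsilon/(2e)$, which gives $k=O(\log m)$. Convert each resulting formula by Lemma 8 if $\tau\ge3$, and by Lemma 9 with $r=c_1=e$ if $\tau=2$.

The programs have $n\le2^{N/e+o(N)}\mu$ leaves, where $\mu=m^{O(1)}$ in the first case and $\mu=m^{O(\log N)}$ in the second. Each is constructed in time $n\operatorname{poly}(N,m)$. Solving all of them takes time

$$2^{\delta N}\big(2^{N/e+o(N)}\mu\big)^{e-\varepsilon}\operatorname{poly}(N,m)\le2^{(1-\varepsilon/(2e)+o(1))N}\mu^{O(1)}.$$

This proves both claims with $\varepsilon'=\varepsilon/(3e)$. ∎

### 4.4 Bounded Treedepth

*Proof of Corollary 1.* For the lower bound, take $\tau=d-1\ge3$ and $c_1=\dots=c_{\tau-1}=1$ in the proof of Theorem 2(a). Then $e=2^{d-3}$. By Lemma 8, the programs have treedepth at most $d$, and their number of variables is linear in their number of leaves.

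For the upper bound, compute a forest with at most $d$ levels in time $2^{O(d^2)}n$ [3, Lemma 2.2], and treat its trees separately. A variable that occurs in no row is optimized on its own and removed.

For each variable on level $d$, choose a row containing it. The *type* of the variable records whether it is integer, together with the $d$ coefficients of this row along its path. There are at most $2(2\|E\|_\infty+1)^d$ types.

If two siblings $x,x'$ on level $d$ have the same type, subtracting their chosen rows gives $x'=x+\beta$ for a constant $\beta$. If they are integer variables and $\beta\notin\mathbb Z$, the instance is infeasible. Otherwise we substitute for $x'$, and update the bounds, the cost and the right-hand sides. No row contains both variables, so $\|E\|_\infty$ does not grow.

Afterwards, each variable on level $d-1$ has at most one child of each type. Merge it with its children into a single node, and extend shorter branches by empty nodes. The result has $d-1$ stages and $c_1,\dots,c_{d-2}\le1$. The number of variables on a path is bounded in terms of $d$ and $\|E\|_\infty$. Theorem 1 now gives the exponent $2^{d-3}$. ∎

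## 5 NP-Hardness of 2-Stage Stochastic MIPs

One block can contribute the minimum of two convex functions of a global variable $x$. We show that $n$ such minima can add up to a *concave* function with $2^n$ pieces. A convex cost on $x$ then cancels this function, leaving any prescribed $0/1$ pattern. The construction adapts the classical expansion of a parabola into tent functions, which Yarotsky [18] used for neural networks.

For $j\ge0$, let $Q_j$ be the piecewise linear interpolant of $x^2$ at the multiples of $2^{-j}$. Its slope increases by $2^{1-j}$ at each breakpoint. On $[0,1]$ we have $Q_0(x)=x$.

**Lemma 10.** *There are convex non-decreasing functions $F_{j,0},F_{j,1}$ on $[0,1]$, for $0\le j<n$, that can be evaluated in polynomial time and satisfy*

$$\sum_{j=0}^{n-1}\min\{F_{j,0}(x),F_{j,1}(x)\}=2x-2^{1-n}Q_n(x).$$

*Proof.* Write $h=2^{-j}$. For $\beta\in\{0,1\}$, put

$$F_{j,\beta}(x):=h\Big(Q_j(x)+\frac h2\operatorname{dist}(x,\ \beta h+2h\mathbb Z)\Big).$$

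Both terms in the parentheses are affine between consecutive multiples of $h$. At such a multiple, the slope of the first rises by $2h$ and the slope of the second falls by at most $h$. The initial slope of their sum is at least $h-h/2>0$. So $F_{j,\beta}$ is convex and non-decreasing on $[0,1]$.

Comparing values at the multiples of $h/2$ shows that $Q_j(x)-Q_{j+1}(x)=\frac h2\operatorname{dist}(x,h\mathbb Z)$. Therefore

$$\min\{F_{j,0},F_{j,1}\}=h\,(2Q_j-Q_{j+1})=2^{1-j}Q_j-2^{-j}Q_{j+1},$$

and the sum telescopes. ∎

*Proof of Theorem 3.* *Transformation:* Take a CNF formula with $n$ variables. Define $\chi$ on the grid $2^{-n}\mathbb Z\cap[0,1]$ as follows. Put $\chi(i2^{-n})=0$ if $i<2^n$ and the bits of $i$ satisfy the formula, and $\chi(i2^{-n})=1$ otherwise. Extend $\chi$ to $[0,1]$ by linear interpolation.

The only global variable is a continuous $x\in[0,1]$. With $\eta:=2^{1-3n}$, its cost is

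$$f_0(x):=2^{1-n}Q_n(x)-2x+\eta\,\chi(x).$$

At an interior grid point, the slope of the first term rises by $2^{2-2n}$. The slope of $\eta\chi$ falls by at most $\eta\,2^{n+1}=2^{2-2n}$. Hence $f_0$ is convex.

Block $j$, for $0\le j<n$, has a binary variable $z$ and continuous variables $y_0,y_1\in[-1,1]$, subject to

$$y_0=x-z,\qquad y_1=x+z-1.$$

The cost of $y_\beta$ is $F_{j,\beta}(\max\{y_\beta,0\})-F_{j,\beta}(0)$. It is convex, since $F_{j,\beta}$ is convex and non-decreasing. The cost of $z$ is $(1-z)F_{j,0}(0)+zF_{j,1}(0)$. Outside the bounds, we extend all costs linearly. Each cost can be evaluated exactly at a rational point in polynomial time.

*Correctness:* If $z=\beta$, then $y_\beta=x$ and $y_{1-\beta}\le0$, so block $j$ costs $F_{j,\beta}(x)$. By Lemma 10, the least total cost for a given $x$ is exactly $\eta\,\chi(x)$. After dividing the objective by $\eta$, the optimum is $0$ if the formula is satisfiable and $1$ if it is not.

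For the oracle bound, note that the construction works for any $0/1$ values of $\chi$ on the grid. Only $f_0$ depends on them. Its value and subgradients at a point depend on at most three of these values.

Run an algorithm on the instance with $\chi\equiv1$. If it makes fewer than $2^n/3$ queries, some grid value affects none of the answers. Setting this value to $0$ changes the optimum but not the output of the algorithm. ∎

## 6 Takeaways and Open Problems

For linear objectives, the degree of the running time is governed by the continuous variables above the last stage. Those at the root contribute a factor $c_1$, and those on each intermediate level contribute a factor $c_j+1$. The integer variables and the size of the leaves affect only the function $g$.

For convex objectives, the representation matters. A piecewise linear convex function with explicitly listed breakpoints can be modeled with one extra stage and one leaf per breakpoint. Theorem 1 then gives polynomial time for fixed parameters. The functions in Theorem 3 are also piecewise linear, but they have exponentially many pieces.

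Two questions about two stages remain. First, Lemma 9 relies on the objective, so it says nothing about feasibility. Can feasibility be decided in time $g\cdot n^{c_1-\varepsilon}$? Second, can the factor $m^{O(\log N)}$ in Theorem 2(b) be reduced to $m^{O(1)}$, so that Weak SETH suffices for every shape?
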